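# Learning Automata in Periodically Switching Environments: The Least Loss With $N$ States

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how well a fixed-structure learning automaton with $N$ states can perform in an environment that switches every $T$ steps between two fixed sets of penalty probabilities. These probabilities lie in $(0,1)$, and the two sets have unique, different best actions. The automaton may be tuned to both sets and to $T$. We let $T\to\infty$ with $(\ln T)^5\le N\le T/\ln T$. If each switch changes the penalty probability of the outgoing best action, the least loss per period is $\kappa\ln(T/N)+o(\ln T)$, with $\kappa$ explicit. Otherwise it is, up to constant factors, $\min\{T^{1/2}N^{-1/4},(T/N)\ln T\}$. For automata with a tree-shaped transition diagram, including the STAR automaton of Economides and Kehagias, we prove the respective lower bounds $\kappa\ln(T/\sqrt N)-o(\ln T)$ and $\Omega(T^{1/2}N^{-1/4})$.**

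***Index Terms*—Finite memory, hitting times, learning automata, lower bounds, periodic environment.**

## I. Introduction

Automata in switching environments have been studied since the work of Tsetlin [2]; see [3] for an overview. Economides and Kehagias [1] introduced the STAR automaton, which has one stack of depth $D$ for each action, and proved that it can be made $\epsilon$-optimal in stationary environments. They then simulated it in environments whose best action alternates every 50 steps, choosing the best depth for each environment. STAR usually beat the classical linear schemes, but it often remained far from the optimum. In their Experiment 6, the best depth gives an average cost of 0.2665, against an optimum of 0.04.

It is natural to ask how much of such a gap is forced by finite memory, and how much by the star shape. If the environment switches every $T$ steps, a correctly started counter with $2T$ states loses nothing. A smaller automaton must divide its states between detecting a switch and anticipating it.

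Earlier work treats these ingredients separately. Cover and Hellman [4] solved the finite-memory two-armed bandit problem in a stationary environment; see also the survey [5]. Automata in periodic media go back to [6], and the memory needed to learn the period of a noiseless sequence is studied in [7]. Periodic bandits without a bound on the number of states are treated in [8] and [9]. Detecting an unanticipated change, with one false alarm per $T$ steps, takes a time proportional to $\ln T$ [10], [11]. An unanticipated change in an action which is not being used costs order $\sqrt T$ [12]. We know of no earlier determination of the loss as a function of both $N$ and $T$.

In this paper, we determine it for large $T$ and $(\ln T)^5\le N\le T/\ln T$. As in the comparisons of [1], the automaton is tuned to the environment, but we optimize over all $N$-state automata. The answer depends on whether both switches are *visible* to an automaton using the best action, or one is *hidden*. Table I summarizes the results.

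**TABLE I.** Loss per period for $N=\lfloor T^x\rfloor$, with $0<x<1$ fixed and $T\to\infty$

| Environment | Best automaton | STAR, or any tree-shaped automaton |
|---|---|---|
| Both switches visible | $(1-x+o(1))\,\kappa\ln T$ | at least $(1-x/2-o(1))\,\kappa\ln T$ |
| One hidden, $x\le 2/3$ | $\Theta(T^{1/2-x/4})$ | $\Omega(T^{1/2-x/4})$ |
| One hidden, $x>2/3$ | $\Theta(T^{1-x}\ln T)$ | $\Omega(T^{1/2-x/4})$ |

Our constructions combine a stack, used as in Page's change detector [13], with one of two familiar clocks. The first is a chain of random delays, the discrete analog of the Erlang law shown to be least variable in [14]. The second is a deterministic cycle. Both appear as extremal examples for the hitting time bounds of Norris, Peres, and Zhai [15], who credit the cycle to Kozma and Zeitouni.

That paper is the closest predecessor of our lower bounds. We use a version of its bounds for a window of times (Lemma 1), which we prove for completeness and for which we claim no priority. One window does not give the correct order near $N=T^{2/3}$, where the better clock changes. There we need an alternative involving two windows (Lemma 2).

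The rest of the paper is organized as follows. Section II contains the model and our tools. Sections III and IV treat visible and hidden switches. Section V treats star-shaped automata, and Section VI concludes. The two lemmas are proved in the Appendix.

## II. Fundamentals

### A. The Model

The *environment* has actions $1,\ldots,r$, with $r\ge2$, and responses $\beta=0$ (reward) and $\beta=1$ (penalty). It alternates between two phases of $T$ steps each.

1) In phase A the penalty probabilities are $c\in(0,1)^r$, and action 1 is the unique best action.
2) In phase B they are $c'\in(0,1)^r$, and action 2 is the unique best action.

We regard the responses to all actions at all steps as drawn independently in advance. The automaton sees only the response to the action it uses.

The *automaton* is as in [1]. It has a state set $\Phi$ with at most $N$ elements and any initial distribution. It draws an action from a law that depends on the state. It then draws the next state from a law that depends on the state, the action, and the response. These laws do not vary with time.

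The *loss* at a step is the penalty probability of the action used, minus the smallest current penalty probability. Let $L$ be the long-run average of the expected loss per period of $2T$ steps. Thus the average cost exceeds the optimum by $L/(2T)$. Let $L(N,T)$ be the infimum of $L$ over all automata with at most $N$ states.

The switch from A to B is *visible* if $c_1'\ne c_1$, and the switch from B to A is visible if $c_2\neq c_2'$. Otherwise the switch is *hidden*. Both cannot be hidden, since that would give $c_1<c_2=c_2'<c_1'=c_1$. By symmetry, we take the hidden switch, if any, to be the one from A to B.

Throughout, $c$ and $c'$ are fixed and $T$ is sufficiently large. Implied constants may depend on $c$ and $c'$. All estimates are uniform in $N$ over the stated range.

### B. Probes and Absorption Times

The states at the beginnings of successive periods form a finite Markov chain. The Cesàro limit $\nu$ of their laws is invariant, and $L$ is the expected loss in one period started from $\nu$. In the lower bounds we always start from $\nu$.

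Let $P$ be the law of the process in the true environment. Let $Q$ be its law when phase A continues forever. These laws agree on the first $T$ steps. Let $\Delta$ be the smallest positive one-step loss in either phase, and put
$$R=1+L/\Delta .$$
Under $P$, the expected number of steps in a period which do not use the best action is at most $R$. A *probe* is a step at which the action is not 1. Hence, under either law, the expected number of probes in steps $1,\ldots,T$ is at most $R$.

Under $Q$, mark each probe independently with a probability $\theta$, and let $\tau$ be the first marked step. Let $X_t$ be the state after step $t$ if $t<\tau$, and an extra absorbing state $\partial$ otherwise. Then $X_0,X_1,\ldots$ is a time-homogeneous Markov chain.

The following lemmas concern any Markov chain on $\Phi\cup\{\partial\}$, where $|\Phi|\le N$ and $\partial$ is absorbing. Let $\tau\le\infty$ be its absorption time, and define
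$$f_x(u,w)=\Pr{}_x[u<\tau\le u+w]\quad(x\in\Phi),\qquad f_\partial=0 .$$

*Lemma 1:* For all $x$ and all integers $u,w\ge1$,
$$f_x(u,w)\le 32\,(N+w\sqrt N)/u. \tag{1}$$

*Lemma 2:* Let $T$ exceed a suitable absolute constant, and suppose that
$$N\le T^{0.9},\qquad 1\le v\le w\le T^{0.35},\qquad a\ge T^{-0.35},\qquad 0<b\le aT^{0.01},$$
with $v,w$ integers. Start the chain from any distribution. Call a time $t$ *armed* if
$$f_{X_t}(T-t,v)\ge a\quad\text{and}\quad f_{X_t}(T-t,w)\ge b .$$
If each $t\in\{1,\ldots,\lfloor T/2\rfloor\}$ is armed with probability at least $1/3$, then
$$a\le 768\,v\sqrt N/T\qquad\text{or}\qquad b\le 14\,N/T. \tag{2}$$

### C. Signs and Stacks

Our constructions use only actions 1 and 2. Call $i\in\{1,2\}$ *informative* if $c_i\ne c_i'$. Let $\gamma$ be half the least value of $|c_i'-c_i|$ over informative actions. The response $\beta$ to an informative action $i$ is converted into a *sign* $\xi=\pm1$ by the rule
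$$\Pr[\xi=1\mid\beta]=\frac12+\frac{\gamma(2\beta-c_i-c_i')}{2(c_i'-c_i)} .$$
This is the probabilistic reward and penalty mechanism of [1], with parameters depending on the action.

Given the past, the sign has mean $-\gamma$ in phase A and $+\gamma$ in phase B, whichever informative action is used. Hence the signs are independent. When only action 2 is informative, we define a sign at every step from the response to action 2, whether or not it is seen.

Put
$$D=2\lceil 6\gamma^{-1}\ln T\rceil,\qquad d=\lceil 2D/\gamma\rceil .$$
Call a phase *regular* if both of the following hold within it.

1) Every $d$ consecutive signs sum to at least $D$ in the direction of the drift.
2) No run of consecutive signs sums to $D/2$ or more against the drift.

By Hoeffding's inequality, a given run violates 1) with probability at most $e^{-\gamma D/4}\le T^{-3}$. By the gambler's ruin formula, for sums of signs from a given step within a phase,
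$$\Pr[\text{some partial sum is }j\text{ or more against the drift}]\le e^{-2\gamma j}. \tag{3}$$
So a phase is regular with probability $1-O(T^{-2})$.

A *stack* has a height in $\{0,\ldots,D\}$ to which signs are added, moves out of this range being suppressed. In a regular phase B, a stack reaches $D$ within $d$ steps and then stays above $D/2$. The symmetric statement holds in phase A.

## III. Visible Switches

Suppose that both switches are visible. This is the case when two actions exchange their penalty probabilities, as in the experiments of [1]. Define
$$K(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y},\qquad I=K(c_1',c_1),\qquad I'=K(c_2,c_2'),$$
$$\kappa=\frac{c_1'-c_2'}{I}+\frac{c_2-c_1}{I'} .$$

### A. The Automaton

Fix $\eta\in(0,1)$ and put
$$\ell=\Big\lceil\frac{\ln(T/N)+\eta\ln T}{I}\Big\rceil,\quad s=\lceil(\ln T)^{2/3}\rceil,\quad d_0=\lfloor D/\gamma\rfloor,\quad q=\Big\lfloor\frac N{(\ln T)^3}\Big\rfloor .$$
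Define $\ell'$ in the same way as $\ell$, with $I'$ in place of $I$. The rules are as follows.

1) A stack receives a sign at every step. The *mode* becomes B when the height reaches $D$, and A when it reaches 0.
2) A clock counts, modulo $q$, the steps since the last change of mode.
3) In mode A, action 1 is used, with one exception. Whenever the clock shows $T-d_0+s$ modulo $q$, a *test* counts the penalties in the next $\ell$ steps. If the count is within $s$ of $\ell c_1'$, the test succeeds, and action 2 is used for the following $d$ steps.
4) Mode B is symmetric. It uses action 2, its tests last $\ell'$ steps, and a count within $s$ of $\ell'c_2$ is followed by $d$ steps of action 1.
5) A change of mode cancels any test in progress and its sequel.

If $N\ge(\ln T)^5$, then $q>\max\{\ell,\ell'\}+d$, so the position within a test or its sequel can be read from the clock. The state consists of the height, the mode, the clock, and the count, with one extra value of the count meaning "inactive." There are $O(q\ln^2T)$ states, which is at most $N$ for large $T$.

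### B. Optimality

*Theorem 1:* If both switches are visible and $(\ln T)^5\le N\le T/\ln T$, then
$$L(N,T)=\kappa\ln(T/N)+o(\ln T).$$
The lower bound holds for all $1\le N\le T/\ln T$. The upper bound is attained from every initial state.

*Proof:* i) *Upper bound.* Consider a phase B preceded by at least two phases. These three phases are all regular with probability $1-O(T^{-2})$, so the contrary event contributes $o(1)$ to the loss. If they are regular, the last two each contain exactly one change of mode, within their first $d$ steps. Let this change occur at step $\rho$ of the phase A.

We claim that $|\rho-d_0|\le s$ with probability $1-o(1)$. Each of the following holds with probability $1-o(1)$.

a) The height at the start of phase A is within $\gamma s/4$ of $D$. This is (3), applied to the preceding signs in reverse order.

b) The moves suppressed at height $D$ during phase A total at most $\gamma s/4$. This is (3) again.

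c) For all $t\le d$, the first $t$ signs of phase A sum to within $\gamma s/4$ of $-\gamma t$. This is Kolmogorov's inequality, since $d/s^2\to0$.

The height therefore stays within $3\gamma s/4$ of $D-\gamma t$ until it reaches 0, which proves the claim.

When $|\rho-d_0|\le s$, a test is scheduled to start within the first $2s+1$ steps of phase B. By Chebyshev's inequality, with probability $1-o(1)$ it succeeds or is canceled by the change to mode B. In that case action 1 is used at most $\ell+2s$ times before the change of mode. Otherwise it is used at most $d$ times. The expected loss before the change is thus at most $(c_1'-c_2')\ell+o(\ln T)$.

After the change, a loss arises only from a successful test lying inside phase B. A binomial $(\ell',c_2')$ variable equals $j$ with probability at most $e^{-\ell'K(j/\ell',c_2')}$. So each such test succeeds with probability at most
$$(2s+1)e^{-\ell'I'+O(s)}\le (N/T)\,T^{-\eta/2}.$$
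There are $O(T\ln^3T/N)$ tests, and a success costs at most $d$. Their total expected cost is $o(1)$.

Phase A is symmetric. Hence $L\le\kappa(\ln(T/N)+\eta\ln T)+o(\ln T)$, and $\eta$ is arbitrary.

ii) *Lower bound.* We combine Lemma 1 with the usual change of measure for detection delays [11]. We may assume $L\le\kappa\ln T$, so that $R=O(\ln T)$. Fix $\eta>0$ and let
$$n=\lfloor(\ln(T/N)-\eta\ln T)/I\rfloor .$$
Suppose $n\ge1$. Let $E$ be the event that steps $1,\ldots,T$ contain at most $R\ln T$ probes and steps $T+1,\ldots,T+n$ contain at least one.

Mark probes with probability $\theta=1/(2R\ln T)$. Given a trajectory in $E$, there is no mark up to step $T$ with probability at least $1/2$. By (1),
$$\tfrac12\theta\,Q(E)\le Q[T<\tau\le T+n]\le 64\,nN/T. \tag{4}$$
Hence $Q(E)=O((N/T)\ln^3T)$.

Let $S_j$ be the log likelihood ratio, of $P$ to $Q$, of the responses to action 1 at steps $T+1,\ldots,T+j$. If the first probe after $T$ occurs at step $T+j+1$, the history up to the choice of that action has likelihood ratio $e^{S_j}$. Under $P$, $S_j$ is a random walk with bounded increments of mean $I$. By Kolmogorov's inequality, $\max_{j\le n}S_j\le nI+\frac\eta2\ln T$ with probability $1-o(1)$. Therefore
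$$P(E)\le o(1)+e^{nI}\,T^{\eta/2}\,Q(E)=o(1).$$

More than $R\ln T$ probes occur in phase A with probability at most $1/\ln T$. So, with probability $1-o(1)$, the first $n$ steps of phase B all use action 1. The expected loss in phase B is thus at least $(c_1'-c_2')n-o(\ln T)$, a bound which is trivial if $n<1$.

The same argument applies to the following phase A. Adding the two bounds and letting $\eta\to0$ completes the proof. ■

## IV. A Hidden Switch

Now suppose $c_1'=c_1$. Action 2 is informative and action 1 is not, so the arrival of phase B can be observed only by probing. We describe two automata, which share the following rules.

1) In mode B, action 2 is used and its signs drive a stack. When the height reaches 0, the automaton enters mode A and resets a clock to 0.
2) In mode A, the automaton is either *idle*, using action 1, or *testing*, using action 2. The clock runs in both cases.
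3) A test adds signs to a given starting height. At height 0 it fails, and the automaton becomes idle. At height $D$ it succeeds, and the automaton enters mode B at height $D$.

### A. The Cyclic Clock

The clock counts steps modulo $q=\lfloor N/2\rfloor$. Whenever it shows $T$ modulo $q$, a test starts at height $D/2$. A test still unfinished after $2d$ steps is abandoned. There are $q+O(\ln^2T)$ states.

### B. The Erlang Clock

Put
$$m=\lfloor N/2\rfloor,\qquad W=T/\sqrt m,\qquad H=\tfrac14\sqrt m\,\ln T.$$
At every step a *tick* occurs independently with probability $m/T$. The clock counts ticks and stops at $m$. After an idle step with clock value $i$, a test starts at height 1 with probability
$$h_i=\begin{cases}W^{-1/2}\,e^{-(m-i)/\sqrt m},& m-i\le H,\\ 0,&\text{otherwise.}\end{cases}$$
The scale $W^{-1/2}$ comes from the square-root rule for inspection schedules [16]. Only the last $H+1$ clock values need a test height, so there are $m+O(\sqrt N\ln^2T)$ states.

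If $N\ge(\ln T)^5$, both automata have at most $N$ states.

### C. Optimality

*Theorem 2:* If one switch is hidden and $(\ln T)^5\le N\le T/\ln T$, then $L(N,T)=\Theta(\Psi)$, where
$$\Psi=\min\Big\{\frac{T^{1/2}}{N^{1/4}},\ \frac TN\ln T\Big\}.$$
The lower bound holds for all $1\le N\le T/\ln T$. The upper bound is attained from every initial state.

*Proof:* For each automaton we show that a period, started in any state, ends in mode B with probability $1-O(T^{-2})$. It then suffices to bound the expected loss of a period started in mode B. Irregular phases contribute $o(1)$.

In a regular phase A, a test already in progress ends within $d$ steps. A stay in mode B also ends within $d$ steps, and no newly started test succeeds during the phase. So, from any starting state, the automaton is in mode A, with no further reset, from step $2d+1$ to the end of the phase.

i) *Upper bound for the cyclic clock.* Suppose both phases are regular. A test started in phase B cannot fail, and after a success the automaton stays in mode B for the rest of the phase. Since $q+2d<T$, the period ends in mode B.

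If the period starts in mode B, the clock is reset at a step $\rho\le d$. Phase A contains at most $T/q+1$ tests, each using at most $d$ of its steps. A test starts immediately after step $T+\rho$ and succeeds. The loss is therefore at most
$$2d+d(T/q+1)=O((T/N)\ln T).$$

ii) *Upper bound for the Erlang clock.* Let $B$ be the number of ticks in steps $2d+1,\ldots,T$, and let $J=\max\{m-B,0\}$. We have $m-\sqrt m\le \mathrm EB\le m$. The binomial bound $\mathrm Ee^{-z(B-\mathrm EB)}\le e^{z^2m/2}$, valid for $z\ge0$, gives
$$\mathrm Ee^{J/\sqrt m}\le1+e^{3/2},\qquad \Pr[J>H]\le e^{-(\frac14\ln T-1)^2/2}=O(T^{-2}). \tag{5}$$

Condition on a regular phase A with $J\le H$. Phase B then begins with the clock at $m-J$ or more. Imagine this phase prolonged indefinitely. A test started in it succeeds with probability at least $2\gamma/(1+\gamma)\ge\gamma$. So the number of idle steps before the first success is dominated by a geometric variable with mean
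$$\frac1{\gamma h_{m-J}}=\frac{\sqrt W\,e^{J/\sqrt m}}{\gamma}\le \frac{T^{3/4}}\gamma .$$
With probability $1-O(T^{-2})$ this number is at most $T^{0.8}$. In a regular phase each test uses at most $d$ steps, so the period ends in mode B with probability $1-O(T^{-2})$. Only idle steps incur a loss in phase B. By (5), their expected cost is $O(\sqrt W)$.

Now let the period start in mode B, and consider the tests started in phase A before any success. The clock spends on average at most $T/m$ steps at each value $i<m$. The time of the $m$th tick of the period has mean $T$ and variance at most $W^2$. So the clock spends on average at most $W$ steps of phase A at the value $m$. The expected number of tests is therefore at most
$$\frac Tm\sum_{i<m}h_i+Wh_m\le2\sqrt W .$$
By Wald's identity, each uses on average at most $1/\gamma$ steps of phase A. The expected loss of the period is $O(d+\sqrt W)=O(T^{1/2}N^{-1/4})$.

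iii) *Lower bound.* Since $\Psi\to\infty$ uniformly, it suffices to prove $R=\Omega(\Psi)$. We may assume $R\le\Psi$. Let $\lambda\ge2$ be a constant which bounds all the ratios $c_i/c_i'$ and $(1-c_i)/(1-c_i')$. For $k\ge1$ put
$$w_k=\lceil24R\lambda^k\rceil .$$
We use only values of $k$ with $w_k\le T$.

Let $E_k$ be the event that steps $T+1,\ldots,T+w_k$ contain fewer than $k$ probes. On $E_k$, at least $w_k/2$ of these steps use action 1, so $P(E_k)\le2R/w_k$. Responses to action 1 have the same law under $P$ and $Q$. Hence
$$Q(E_k)\le\lambda^kP(E_k)\le1/12 .$$
Let $G$ be the event that neither $E_1$ nor $E_k$ occurs and that the first $T$ steps contain at most $12R$ probes. Then $Q(G)\ge3/4$.

Mark probes with probability $\theta=1/(24R)$, and put
$$a=\theta/4,\qquad b=\tfrac18\min\{1,k\theta\}.$$
Given a trajectory in $G$, there is no mark up to step $T$ with probability at least $1/2$. There is a mark in the next $w_1$ steps with probability at least $\theta$. There is one in the next $w_k$ steps with probability at least $1-e^{-k\theta}\ge\frac12\min\{1,k\theta\}$. Thus
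$$Q[T<\tau\le T+w_1]\ge a,\qquad Q[T<\tau\le T+w_k]\ge b. \tag{6}$$

Take $v=w_1$ and $w=w_k$. The same computation shows that a time $t\le T$ is armed whenever $\tau>t$ and the conditional probability of $G$, given the history through step $t$, is at least $1/2$. The first condition fails with probability at most $\theta R=1/24$. By Markov's inequality, the second fails with probability at most $1/2$. So each such $t$ is armed with probability at least $1/3$.

There are two cases.

a) Suppose $N\le T^{2/3}$. Take $k=1$, and note that $w_1=O(R)=O(\sqrt T)$. By (1) and (6),
$$1/R=O\big((N+R\sqrt N)/T\big).$$
Hence $R=\Omega(\min\{T/N,\,T^{1/2}N^{-1/4}\})$. In this range the minimum is $T^{1/2}N^{-1/4}$, as required.

b) Suppose $N>T^{2/3}$, so that $R\le T^{1/3}$. Take $k=\lfloor0.01\ln T/\ln\lambda\rfloor$. Then $w_k\le T^{0.35}$, $a\ge T^{-0.35}$, and $b\le aT^{0.01}$.

If $N>T^{0.9}$, then $w_k\le\sqrt N$, and (1) and (6) give $b\le64N/T$. If $N\le T^{0.9}$, Lemma 2 applies. In either case,
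$$a=O(R\sqrt N/T)\qquad\text{or}\qquad b\le64N/T .$$
The first alternative gives $R=\Omega(T^{1/2}N^{-1/4})$. In the second, $b\le64/\ln T<1/8$. So $b=k\theta/8$, which gives $R=\Omega((T/N)\ln T)$. ■

## V. Star-Shaped Automata

Call an automaton *tree-shaped* if there is a tree on its states such that every transition either keeps the state or follows an edge, in either direction. The automaton STAR$^{(D)}$ of [1] is tree-shaped, with $N=rD+1$, for all values of its reward and penalty parameters.

*Theorem 3:* Consider a tree-shaped automaton with $N\le T/\ln T$ states.

i) If both switches are visible, then $L\ge\kappa\ln(T/\sqrt N)-o(\ln T)$.

ii) If one switch is hidden, then $L=\Omega(T^{1/2}N^{-1/4})$.

*Proof:* We use [15, Theorem 1.3]. It states that in a reversible chain with $n$ states, started at any state, the first visit to a given state occurs at time $t$ with probability at most $\sqrt{2n}/t$, provided $t\ge4n+4$.

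Let $A$ be the substochastic transition matrix on $\Phi$ of the chain of Section II-B. It is supported on the diagonal and the edges of the tree. Suppose first that it is positive on every edge in both directions, and that all its row sums are less than 1.

Since a tree has no cycles, there are positive weights with $\pi_xA_{xy}=\pi_yA_{yx}$. Let $\partial$ jump to $x$ with probability proportional to $\pi_x(1-\sum_yA_{xy})$. This makes the chain on $N+1$ states reversible and does not change $\tau$. Since $T\ge4N+8$, we obtain
$$Q[T<\tau\le T+w]\le2w\sqrt N/T. \tag{7}$$
By continuity in $A$, (7) holds without the two extra assumptions.

For i), use (7) in place of the last inequality of (4). The lower bound proof of Theorem 1 then applies with $\sqrt N$ in place of $N$.

For ii), we may assume $R\le\sqrt T$, so that $w_1\le T$. The first inequality of (6), derived with $k=1$, together with (7) gives $1/R=O(R\sqrt N/T)$. ■

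## VI. Conclusions

We have found the least loss of an $N$-state automaton in a two-phase periodic environment, for large $T$ and $(\ln T)^5\le N\le T/\ln T$.

1) With visible switches, $T^x$ states remove a fraction $x$ of the detection cost $\kappa\ln T$, and no automaton removes more to leading order.
2) With a hidden switch, the Erlang clock is optimal in order up to about $N=T^{2/3}(\ln T)^{4/3}$, and the cyclic clock beyond that point. No other design improves on the better of the two by more than a constant factor.
3) The star shape is a real restriction. With visible switches it permits at most half of the saving in 1). With a hidden switch and $N=\lfloor T/\ln T\rfloor$, it forces a loss of order at least $T^{1/4}$, while the optimum is of order $(\ln T)^2$.

These results are asymptotic and give no numerical prediction for the value $T=50$ used in [1]. Our constructions use the values of $c$, $c'$, and $T$. The lower bounds also apply to automata which must learn these values. How many additional states such learning requires is a question for future research.

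## Appendix: Mathematical Appendix

Here $\mathcal F_t$ denotes the history of the chain up to time $t$.

### A. Proof of Lemma 1

Fix $w$ and write $f_x(u)=f_x(u,w)$. For every $x$,
$$\sum_u f_x(u)\le w,\qquad \sum_u|f_x(u+1)-f_x(u)|\le2. \tag{8}$$
Since $f_x(u)$ decays geometrically in $u$, the product $uf_x(u)$ attains its maximum over $x$ and $u\ge1$ at some $(x_0,u_0)$. Put $p=f_{x_0}(u_0)$, which we may assume positive, and $m=\lfloor u_0/4\rfloor$. By maximality,
$$f_x(u)\le2p\qquad\text{for all }x\text{ and all }u\ge u_0/2. \tag{9}$$

Start the chain at $x_0$. For $0\le t\le m$ and $s\ge u_0-m$, define
$$V_t(s)=\Pr[s<\tau\le s+w\mid\mathcal F_t]=f_{X_t}(s-t).$$
For each $s$ this is a martingale. Let $\|\cdot\|$ be the $\ell^2$ norm over these $s$. By (8) and (9), $\|V_t\|^2\le2pw$. By orthogonality of martingale increments,
$$\mathrm E\sum_{t=1}^m\|V_t-V_{t-1}\|^2\le2pw. \tag{10}$$

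We estimate in two ways the quantity
$$\Gamma=\sum_{u=u_0-m}^{u_0}\ \max_{0\le t\le m}f_{X_t}(u)^2 .$$
Choosing $t=u_0-u$ in each term and using Jensen's inequality gives
$$\mathrm E\Gamma\ge\sum_{t=0}^m\mathrm EV_t(u_0)^2\ge(m+1)p^2\ge u_0p^2/4. \tag{11}$$

On the other hand, the running maxima in $\Gamma$ increase only when the chain enters a new state of $\Phi$. This happens at fewer than $N$ times. At such a time $t$, write $x=X_{t-1}$ and $y=X_t$. The maximum belonging to $u$ increases by at most
$$|f_y(u)^2-f_x(u+1)^2|+|f_x(u+1)^2-f_x(u)^2|.$$
Here $f_y(u)=V_t(u+t)$ and $f_x(u+1)=V_{t-1}(u+t)$. By the Cauchy–Schwarz inequality, the first terms sum over $u$ to at most $2\sqrt{2pw}\,\|V_t-V_{t-1}\|$. By (8) and (9), the second terms sum to at most $8p$.

The contribution of time 0 is at most $2pw$. Summing over the times of first entry, and using Cauchy–Schwarz and (10), we get
$$\mathrm E\Gamma\le2pw+4pw\sqrt N+8pN.$$
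Comparison with (11) gives $u_0p\le8w+16w\sqrt N+32N$, which implies (1). ■

### B. Proof of Lemma 2

Put $\Lambda=\lceil T^{0.45}\rceil$ and $m=\lfloor T/2\rfloor$. We consider the times $1\le t\le m$. The *gap* of $t$ is the time since the previous visit to $X_t$, and is infinite if there was none. We show that, unless the first alternative of (2) holds, each state accounts for at most $2/b$ typical armed times.

*1) A Short Gap Forces Repeated Peaks:* For $s\ge0$ and $0\le t\le m$, put
$$Z_t(s)=\min\{a,\ f_{X_t}(T+s-t,v)\}.$$
For fixed $s$, the process $U_t=a-Z_t(s)$ is a submartingale with values in $[0,a]$. Hence
$$\mathrm E(U_t-U_{t-g})^2\le \mathrm EU_t^2-\mathrm EU_{t-g}^2.$$
Summing over each residue class modulo $g$ gives
$$\sum_{t=g}^m\mathrm E\big(Z_t(s)-Z_{t-g}(s)\big)^2\le ga^2 .$$
Define
$$e_{t,g}=\sum_{0\le i<\lfloor\Lambda/g\rfloor}|Z_t(ig)-Z_{t-g}(ig)|.$$
By Cauchy–Schwarz, $\sum_t\mathrm Ee_{t,g}^2\le a^2\Lambda^2/g$.

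Call $t$ *steady* if $e_{t,g}\le a/2$ for all $1\le g\le\min\{w,t\}$. By Markov's inequality, the expected number of unsteady times is at most $4\Lambda^2(1+\ln w)=o(T)$.

Let $t$ be armed and steady, with gap $g\le w$. Since $X_t=X_{t-g}$, we have $Z_t(s+g)=Z_{t-g}(s)$. Since $Z_t(0)=a$, telescoping gives
$$Z_t(jg)\ge a-e_{t,g}\ge a/2\qquad(0\le j\le\Lambda/g).$$
Keep only those $j$ which are multiples of $\lceil v/g\rceil$. The corresponding windows of length $v$ are disjoint, and there are at least $\Lambda/(2\max\{g,v\})$ of them. Therefore
$$f_{X_t}(T-t,2\Lambda)\ge\frac{a\Lambda}{4\max\{g,v\}}. \tag{12}$$

By Lemma 1 and $\sqrt N\le\Lambda$, the left side is at most $192\Lambda\sqrt N/T$. So if an armed steady time has gap at most $v$ with positive probability, the first alternative of (2) follows. From now on, assume that all armed steady times have gaps greater than $v$.

*2) Visits Cannot Accumulate:* The process $Y_t=\Pr[\tau>T\mid\mathcal F_t]$ is a martingale with values in $[0,1]$. Divide $1,\ldots,m$ into blocks of $\Lambda$ consecutive times, the last possibly shorter. Call a block *calm* if, throughout the block, $Y_t$ stays within $T^{-0.27}$ of its value at the first time of the block.

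By Doob's inequality and orthogonality of increments, the expected number of blocks which are not calm is at most $T^{0.54}$. On average they contain at most $\Lambda T^{0.54}=o(T)$ times.

Let $t_1<\cdots<t_n$ be armed steady visits to one state $x$ within a calm block. They are more than $v$ apart. So the windows $(T-t_j,\,T-t_j+v]$, for $j\ge2$, are disjoint subsets of $(T-t_n,\,T-t_1]$. Hence
$$2T^{-0.27}\ge Y_{t_n}-Y_{t_1}=\Pr{}_x[T-t_n<\tau\le T-t_1]\ge(n-1)a .$$
Since $a\ge T^{-0.35}$, it follows that
$$n\le3T^{0.08}. \tag{13}$$

*3) Counting:* Call a time *typical* if it is armed, is steady, and lies in a calm block. The expected number of typical times is at least $m/3-o(T)\ge T/7$. Fix a state $x$, and divide its typical visits into two classes.

a) *Visits with gap greater than $w$.* Their windows $(T-t,\,T-t+w]$ are disjoint, and under $\Pr_x$ each contains $\tau$ with probability at least $b$. So there are at most $1/b$ such visits.

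b) *Visits with gap at most $w$.* Choose one from every block which contains any. By (12), under $\Pr_x$ each of the windows $(T-t,\,T-t+2\Lambda]$ contains $\tau$ with probability at least $a\Lambda/(4w)$. An integer lies in at most three of these windows. So there are at most $12w/(a\Lambda)\le12T^{-0.1}/a$ such blocks. By (13), the number of visits in this class is at most
$$36\,T^{-0.02}/a\le36\,T^{-0.01}/b\le1/b .$$

Summing over the states gives $T/7\le2N/b$, which is the second alternative of (2). ■
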